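\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\keywords{generalized Wasserstein space, partial transport, barycenter, median, rate of convergence}
\subjclass[2020]{49Q22, 62R20, 49K40}

\begin{document}
\title[Rates for generalized Wasserstein barycenters]{Rates of consistency and uniqueness of generalized Wasserstein barycenters}
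\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine up to one logarithm the rate of consistency of barycenters for the generalized Wasserstein distance of Piccoli and Rossi. For every law on measures with uniformly bounded densities on a compact subset of $\R^d$, every barycenter of $n$ independent samples has expected excess cost $O(n^{-1/2}\log n)$, and no estimator improves on $n^{-1/2}$. The exponent does not depend on $d$, and neither uniqueness nor a variance inequality is assumed. Then we show that barycenters of absolutely continuous measures are medians. They form an order interval, and they are unique unless the support of the law splits into two closed halves of equal probability. Finally, we prove that the stability of a barycenter is controlled by that of its total mass, and we find the optimal H\"older exponent for finite families.
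\end{abstract}
\maketitle

\section{Introduction}
Barycenters in the Wasserstein space were introduced by Agueh and Carlier \cite{AC}, who showed that they exist and that they are unique when one of the given measures is absolutely continuous. Their consistency was proved in \cite{BLL,LL}, and rates of convergence were obtained later in \cite{ALP,CDM,LPRS}.

To compare measures of different masses, Piccoli and Rossi \cite{PR14,PR16} allowed mass to be created and destroyed at a fixed price. Their distance is closely related to the partial transport problem of Caffarelli and McCann \cite{CM} and Figalli \cite{Fig}. Chung and Trinh \cite{CT} proved a duality formula for a version of it, together with the existence and consistency of its barycenters. They also observed that these barycenters need not be unique. Their work leaves open how fast the barycenters converge and when they are unique. We first recall the problem.

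Fix $a,b>0$ and a compact set $K\subset\R^d$ of positive Lebesgue measure $\cL^d(K)$. We denote by $\cM(K)$ the space of finite nonnegative Borel measures on $K$ with the weak topology, and by $|\eta|$ the total variation norm of a signed measure $\eta$. The generalized Wasserstein distance is given by
$$\widetilde W^{a,b}_2(\mu,\nu)^2:=\inf_{|\widetilde\mu|=|\widetilde\nu|}\Big\{a|\mu-\widetilde\mu|+a|\nu-\widetilde\nu|+b^2W_2^2(\widetilde\mu,\widetilde\nu)\Big\}.$$
A \emph{population} is a compactly supported Borel probability measure $P$ on $\cM(K)$. We denote by $BC(P)$ the set of its \emph{barycenters}, which are the minimizers on $\cM(K)$ of
$$J_P(\nu):=\int\widetilde W_2^{a,b}(\mu,\nu)^2\,dP(\mu).$$
This is the problem of \cite{CT} when $P=\sum_i\lambda_i\delta_{\mu_i}$ and $K=\bigcup_i\supp(\mu_i)$. When $K$ is convex the restriction to $K$ costs nothing, since projecting $\nu$ onto $K$ does not increase $J_P$. We fix $M>0$ and put
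$$\cA:=\{\mu\in\cM(K):\mu\le M\cL^d\}.$$
Given independent samples $\mu_1,\dots,\mu_n$ of $P$, an \emph{empirical barycenter} $\widehat\nu_n$ is any Borel selection of an element of $BC(\frac1n\sum_i\delta_{\mu_i})$. Throughout, $c$ and $C$ denote positive constants depending only on $d,K,M,a,b$.

The first part of the paper is devoted to our main result.

\begin{thm}\label{T-main}
Let $n\ge3$. For every population $P$ on $\cA$ and every empirical barycenter $\widehat\nu_n$ we have
$$\E J_P(\widehat\nu_n)-\min J_P\le C\,\frac{\log n}{\sqrt n}.$$
Conversely, for every Borel map $\nu_n:\cA^n\to\cM(K)$ there is a population $P$ on $\cA$ such that $\E J_P(\nu_n(\mu_1,\dots,\mu_n))-\min J_P\ge c/\sqrt n$.
\end{thm}

The theorem needs no lower bound on the densities and no regularity of the supports, the barycenters or the transport maps. It applies to the worst of the empirical barycenters. We do not know whether the logarithm can be removed.

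Two methods are known to give rates for Wasserstein barycenters. The first uses the metric entropy of the space of measures, and gives exponents of order $1/d$ \cite[Theorem 2.5 and Example 2.6]{ALP}. The second uses a variance inequality, that is, a quantitative strict minimality of the barycenter. It gives the rate $n^{-1/2}$ in $W_2$ under bi-Lipschitz bounds on the optimal maps \cite{LPRS}, and the rate $n^{-1/30}$ for nondegenerate densities on regular domains \cite[Theorem 1.7]{CDM}. For generalized Wasserstein barycenters, the statistical bounds that we know of concern finite spaces \cite{HHKSM}. In the setting of Theorem \ref{T-main} there is no variance inequality, since $BC(P)$ can be infinite dimensional. Convexity of $J_P$ is not a substitute, as empirical minimizers of general convex problems can overfit \cite{SSSS,BL}.

Our proof compares $\widehat\nu_n$ with a barycenter of a sample enlarged by about $\sqrt n/\log n$ measures, in the spirit of the stability method of \cite{BE,SSSS}. The new step is to split each dual potential into a function from a fixed finite set and a remainder which vanishes where mass is created or destroyed. The effect of the remainder is reduced to one-dimensional quantile estimates.

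In the second part of the paper, we study the barycenters themselves. For finitely supported measures and a price so low that no mass moves, Heinemann, Klatt and Munk found that the barycenter is the pointwise median \cite[Theorem 2.5]{HKM}. For absolutely continuous measures we show that this holds at every price, once the measures have been transported. By the \emph{optimal partial map} from $\mu$ to $\nu$ we mean the map which moves the transported part of $\mu$ optimally and fixes the destroyed part (see Lemma \ref{L-potential}).

\begin{thm}\label{T-median}
Let $P$ be a population such that every measure in $\supp(P)$ is absolutely continuous.
\begin{enumerate}
\item There are maps $T_\mu$ such that, for every $\nu\in BC(P)$, $T_\mu$ is the optimal partial map from $\mu$ to $\nu$ for $P$-a.e.\ $\mu$. Moreover, $BC(P)$ is the set of minimizers of $\nu\mapsto\int|\nu-(T_\mu)_\sharp\mu|\,dP(\mu)$.
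\item There are $\nu_\pm\in\cM(K)$ such that $BC(P)=\{\nu:\nu_-\le\nu\le\nu_+\}$.
\item If $\nu_-\ne\nu_+$ then $\supp(P)$ is the union of two disjoint closed sets of probability $1/2$.
\end{enumerate}
\end{thm}

Thus the barycenter is unique when $\supp(P)$ is connected, and also for an odd number of measures with equal weights. The closest earlier uniqueness result is that of Kitagawa and Pass \cite{KP}, for a problem in which the mass of the barycenter is prescribed and no mass can be created.

By (2), the barycenter is unique as soon as its mass is. The next theorem makes this quantitative. We use the flat norm
$$\|\eta\|:=\sup\Big\{\int f\,d\eta:\ \|f\|_\infty\le1,\ \|f\|_{Lip}\le1\Big\},$$
for which $\|\mu-\nu\|=\widetilde W_1^{1,1}(\mu,\nu)$ by \cite{PR16}. For $0<t\le1/2$ let $\nu^{\pm t}$ be minimizers of $J_P(\nu)\mp at|\nu|$, and put $\omega(t):=|\nu^t|-|\nu^{-t}|$. This is the analogue of the distance between the quantiles of orders $(1\pm t)/2$ of a real random variable.

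\begin{thm}\label{T-mass}
Let $P$ be a population on $\cA$, $\overline\nu\in BC(P)$ and $0<t\le1/2$. For every $\nu\in\cM(K)$, with $\varepsilon:=J_P(\nu)-\min J_P$, and every empirical barycenter $\widehat\nu_n$ we have
$$\|\nu-\overline\nu\|\le C\Big(\omega(t)+\frac{\sqrt\varepsilon+\varepsilon}{t}\Big),\qquad
\E\|\widehat\nu_n-\overline\nu\|\le C\Big(\omega(t)+\frac1{t^2\sqrt n}\Big).$$
\end{thm}

For instance, $\omega(t)=O(t)$ gives the rate $n^{-1/6}$ in every dimension. We do not claim that this exponent is optimal. In two natural situations the proof allows us to delete the term $\omega(t)$. The first gives a quantitative form, for fixed $K$, of the consistency theorem \cite[Theorem 4.5]{CT}.

\begin{cor}\label{C-finite}
Let $\lambda_1,\dots,\lambda_k>0$ have sum $1$, and put $\kappa:=\min_{s\in\{-1,1\}^k}|\sum_is_i\lambda_i|$. The barycenter $\overline\nu$ of $\sum_i\lambda_i\delta_{\mu_i}$ is unique for all $\mu_1,\dots,\mu_k\in\cA$ if and only if $\kappa>0$. In that case, for arbitrary $\mu_i'\in\cM(K)$ and $\nu'\in BC(\sum_i\lambda_i\delta_{\mu_i'})$ we have
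$$\|\nu'-\overline\nu\|\le\frac C\kappa\big(\sqrt\delta+\delta\big),\qquad\text{where }\delta:=\sum_{i=1}^k\lambda_i\|\mu_i-\mu_i'\|.$$
\end{cor}

The exponent $1/2$ is optimal even for $d=1$ (Example \ref{E-sharp}), where classical barycenters depend on the data in a Lipschitz way.

\begin{cor}\label{C-connected}
Let $K$ be the closure of a connected open set $\Omega$. Suppose that $\supp(P)\subset\cA$ is connected and that each of its elements has an a.e.\ positive density on $\Omega$. If these elements all have the same mass, or if the barycenter $\overline\nu$ is not one of them, then $\E\|\widehat\nu_n-\overline\nu\|=O(n^{-1/2})$.
\end{cor}

The rest of the paper has three sections. In section 2, we collect the facts on duality that we need. In section 3, we prove Theorem \ref{T-main}. In section 4, we prove Theorems \ref{T-median} and \ref{T-mass} and the two corollaries.

\section{Preliminaries}
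Dilating $\R^d$ by $b/\sqrt a$ and dividing all costs by $a$, we may assume that $a=b=1$. We write $D:=(\widetilde W_2^{1,1})^2$ and $\eta(f):=\int f\,d\eta$. We put $m_0:=M\cL^d(K)$, $L:=\max\{1,4\operatorname{diam}K\}$ and
$$\cV:=\{v\in C(K):|v|\le1,\ \|v\|_{Lip}\le L\}.$$
The sets $\cA$ and $\cV$ are compact. All the selections of optimizers below are made from maps with closed graph between compact metric spaces, so they can be taken Borel.

\begin{thm}[{\cite[Corollary 1.3 and Proposition 2.3]{CT}}]\label{T-duality}
For $\mu,\nu\in\cM(K)$ we have
$$D(\mu,\nu)=\min_{\boldsymbol\gamma}\Big\{|\mu-\gamma_1|+|\nu-\gamma_2|+\int|x-y|^2d\boldsymbol\gamma\Big\}=\sup_{u,v}\{\mu(u)+\nu(v)\},$$
where $\boldsymbol\gamma\in\cM(K\times K)$ has marginals $\gamma_1\le\mu$, $\gamma_2\le\nu$, and $u,v\in C(K)$ satisfy $|u|,|v|\le1$ and $u(x)+v(y)\le|x-y|^2$.
\end{thm}

For $v\in C(K)$ and $x\in\R^d$ we define
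$$v^c(x):=\min_{y\in K}\{|x-y|^2-v(y)\},\qquad G_\mu(v):=\mu(v^c).$$
Then $G_\mu(v)$ is jointly continuous, and it is concave and nonincreasing in $v$. On $K$ the function $v^c$ is $L/2$-Lipschitz, and $-1\le v^c\le-v\le1$ if $|v|\le1$. Replacing $v$ by $u^c$ and then $u$ by $v^c$ in Theorem \ref{T-duality}, we get
\begin{equation}\label{F-dual}
D(\mu,\nu)=\max_{v\in C(K),\,|v|\le1}\{\nu(v)+G_\mu(v)\},
\end{equation}
and the maximum is attained at an $L/2$-Lipschitz function. We call any maximizer a \emph{potential} for $(\mu,\nu)$. It follows that $D$ is $L$-Lipschitz in each variable for the flat norm, and that $\big||\mu|-|\nu|\big|\le D(\mu,\nu)\le|\mu|+|\nu|$. Comparing with $\nu=0$, we see that barycenters of populations on $\cA$ have mass at most $2m_0$. For $|v|\le1$ we define the duality gap
$$\Gamma_{\mu,v}(\nu):=D(\mu,\nu)-\nu(v)-G_\mu(v)\ge0.$$

Let $\mu$ be absolutely continuous. At every point $x$ where $v^c$ is differentiable, hence $\mu$-a.e., the minimum defining $v^c(x)$ is attained only at $T_v(x):=x-\nabla v^c(x)/2$. We put $\rho_{\mu,v}:=(T_v)_\sharp\mu$. By dominated convergence, the derivative of $G_\mu$ at $v$ in a direction $h\in C(K)$ is $-\rho_{\mu,v}(h)$. So
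$$R_{\mu,v}(h):=G_\mu(v)-G_\mu(v+h)-\rho_{\mu,v}(h)$$
is a nonnegative convex function of $h$. Testing \eqref{F-dual} with $v+h$ gives
\begin{equation}\label{F-test}
(\nu-\rho_{\mu,v})(h)\le\Gamma_{\mu,v}(\nu)+R_{\mu,v}(h)\qquad\text{whenever }|v|\le1,\ |v+h|\le1.
\end{equation}

The next lemma is a form of the optimality conditions for partial transport; compare \cite{CM,Fig}.

\begin{lem}\label{L-potential}
Let $\mu$ be absolutely continuous, $|v|\le1$ and $\rho=\rho_{\mu,v}$. Then $v$ is a potential for $(\mu,\nu)$ if and only if $(\nu-\rho)(v)=|\nu-\rho|$, that is,
\begin{equation}\label{F-slack}
\nu\le\rho\ \text{ on }\{v<1\}\qquad\text{and}\qquad\nu\ge\rho\ \text{ on }\{v>-1\}.
\end{equation}
In that case every optimal $\boldsymbol\gamma$ in Theorem \ref{T-duality} is concentrated on the graph of $T_v$, and $T_v(x)=x$ for $(\mu-\gamma_1)$-a.e.\ $x$. In particular $\rho\le\nu+\mu$, and up to $\mu$-null sets the optimal partial map $T_v$ does not depend on the potential.
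\end{lem}
\begin{proof}
By concavity, $v$ is a potential if and only if $(\nu-\rho)(v'-v)\le0$ for all $v'\in C(K)$ with $|v'|\le1$. This is the first assertion. For an optimal $\boldsymbol\gamma$ we have
$$\Gamma_{\mu,v}(\nu)=\int\big(|x-y|^2-v^c(x)-v(y)\big)d\boldsymbol\gamma+(\mu-\gamma_1)(1-v^c)+(\nu-\gamma_2)(1-v).$$
The three terms are nonnegative, so they vanish if $v$ is a potential. If $v^c(x)=1$ then $y=x$ attains the minimum defining $v^c(x)$. This proves the description of $T_v$, and gives $\rho=\gamma_2+\mu-\gamma_1$.
\end{proof}

The bound on the densities enters through the following estimate. Second order bounds of this kind are known in the stability theory of optimal maps; see \cite{WW}, and also \cite{CDM,Ford}. We prove the form that we need.

\begin{lem}\label{L-smooth}
Let $\mu\in\cA$, $v,h,g\in C(K)$ and $R=R_{\mu,v}$. Then
$$R(h+g)+R(h-g)-2R(h)\le C\|g\|_{Lip}^2.$$
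In particular $R(g)\le C\|g\|_{Lip}^2$.
\end{lem}
\begin{proof}
Put $w:=v+h$. The left side is the integral of $q:=2w^c-(w+g)^c-(w-g)^c$ with respect to $\mu$. Let $K\subset[-\ell,\ell]^d$ and $p_y(x):=2x\cdot y-|y|^2+w(y)$. The function $\psi(x):=|x|^2-w^c(x)=\max_{y\in K}p_y(x)$ is convex, and its partial derivatives are bounded by $2\ell$. If $y_\pm$ attain the minima defining $(w\pm g)^c(x)$ then
$$q(x)=p_{y_+}(x)+p_{y_-}(x)-2\psi(x)+g(y_+)-g(y_-).$$
Let $s:=\sqrt d\,\|g\|_{Lip}/2$, and let $e_1,\dots,e_d$ be the standard basis. For one of the vectors $e=\pm se_j$ we have $g(y_+)-g(y_-)\le2e\cdot(y_+-y_-)$. Hence
$$q(x)\le p_{y_+}(x+e)+p_{y_-}(x-e)-2\psi(x)\le\sum_{j=1}^d\big[\psi(x+se_j)+\psi(x-se_j)-2\psi(x)\big].$$
The $j$-th bracket is nonnegative. Its integral over a line parallel to $e_j$ is $s^2$ times the total increase of $\partial_j\psi$ along the line, so it is at most $4\ell s^2$. Therefore $\mu(q)\le Md(2\ell)^{d-1}4\ell s^2$.
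\end{proof}

\begin{lem}\label{L-lower}
Let $P$ be a population and $\tau>0$. Let $(s_\mu)$ be a Borel family of $\Lambda$-Lipschitz functions from $K$ to $[0,2]$ with $\int s_\mu\,dP\ge\tau$ on $K$. Then there is a $\Lambda$-Lipschitz function $r\ge0$ such that $\int(s_\mu-r)_+\,dP=\tau$ on $K$.
\end{lem}
\begin{proof}
The function $r\mapsto\int(s_\mu(y)-r)_+dP$ is continuous, vanishes at $2$, and is strictly decreasing as long as it is positive. This defines $r(y)$ uniquely. Since $s_\mu(y')\le s_\mu(y)+\Lambda|y-y'|$ for all $\mu$, we get $r(y')\le r(y)+\Lambda|y-y'|$.
\end{proof}

We now extend the dual problem of \cite[Theorems 4.9 and 4.10]{CT} to populations, with Lipschitz constants which do not depend on the weights.

\begin{proposition}\label{P-dual}
Let $P$ be a population and $|t|\le1/2$. There is a Borel family $(v_\mu)$ in $\cV$ such that
$$\int v_\mu\,dP=t\ \text{ on }K,\qquad\int G_\mu(v_\mu)\,dP=\min_{\nu\in\cM(K)}\{J_P(\nu)-t|\nu|\}.$$
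\end{proposition}
\begin{proof}
The minimum exists because the functional is continuous and its sublevel sets have bounded mass. Let $\cV_0$ be the set of $L/2$-Lipschitz elements of $\cV$, and let $H$ be the $L^2$ space of a probability measure with support $K$. On the compact set $\cV_0$ the topology of $H$ is the uniform one. The families $(v_\mu)$ with values in $\cV_0$ form a closed, bounded, convex subset of $L^2(P;H)$, which is thus weakly compact. The function
$$\Phi(\nu,(v_\mu)):=\int\big[\nu(v_\mu)+G_\mu(v_\mu)\big]dP-t|\nu|$$
is affine in $\nu$. It is concave and norm continuous in $(v_\mu)$, hence weakly upper semi-continuous. Its maximum over $(v_\mu)$ is $J_P(\nu)-t|\nu|$. Its infimum over $\nu$ is $\int G_\mu(v_\mu)dP$ if $\int v_\mu dP\ge t$ on $K$, and $-\infty$ otherwise. By the minimax theorem \cite{Fan}, some family in $\cV_0$ satisfies the second identity and $\int v_\mu dP\ge t$.

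Apply Lemma \ref{L-lower} with $s_\mu=1+v_\mu$ and $\tau=1+t$, and replace $v_\mu$ by $(1+v_\mu-r)_+-1\in\cV$. The new family has mean $t$. The value $\int G_\mu(v_\mu)dP$ has not decreased, and it cannot exceed the minimum by \eqref{F-dual}.
\end{proof}

We call any such family a \emph{dual family of level $t$}, and simply a \emph{dual family} when $t=0$. For a dual family we have
\begin{equation}\label{F-gap}
J_P(\nu)-\min J_P=\int\Gamma_{\mu,v_\mu}(\nu)\,dP(\mu)\qquad\text{for every }\nu\in\cM(K).
\end{equation}

Finally, we recall two facts from probability. Let $f_1,\dots,f_n$ be independent, identically distributed functions on $K$ with $\|f_i\|_\infty,\|f_i\|_{Lip}\le4L$. Hoeffding's inequality and Dudley's entropy bound \cite[Corollary 2.2.8]{VW} give
\begin{equation}\label{F-sup}
\E\Big\|\frac1n\sum_{i=1}^nf_i-\E f_1\Big\|_\infty\le\frac C{\sqrt n}.
\end{equation}
Next, for $x=(x_1,\dots,x_N)$ and $A\subset\{1,\dots,N\}$, we denote by $\av x_A$ the average of the $x_i$ over $i\in A$, and by $\av x$ their average over all indices. Let $x\in[0,1]^N$ and let $A$ be a uniformly random subset with $m$ elements. By \cite[Theorem 4]{Hoe}, a convex function of $\av x_A$ has expectation at most that for sampling with replacement. Hence
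\begin{equation}\label{F-Hoeffding}
\E\big(\av x_A-\av x\big)^2\le\frac{\av x}m,\qquad\E\exp\big(m\av x_A\big)\le\exp\big(2m\av x\big).
\end{equation}

\section{Empirical generalized Wasserstein barycenters}
In the three lemmas of this section, $\nu$ and $\nu'$ denote measures of mass at most $2m_0$. For $\mu\in\cA$ and $v\in\cV$ we define
$$S_{\mu,v}(\nu):=\sup\big\{(\nu-\rho_{\mu,v})(h):\ |v+h|\le1,\ \|h\|_{Lip}\le1\big\}\ge0.$$
We omit the subscripts when $\mu$ and $v$ are fixed. The set $\{h:|v+h|\le1\}$ is convex and contains $0$. So $(\nu-\rho)(h)\le\Lambda S(\nu)$ whenever $|v+h|\le1$, $\|h\|_{Lip}\le\Lambda$ and $\Lambda\ge1$.

The first lemma says that, up to an error controlled by $S$, the function $D(\mu,\cdot)$ is affine with a slope taken from a fixed finite set.

\begin{lem}\label{L-finite}
There are a finite set $\cF$ of $4L$-Lipschitz functions from $K$ to $[-1,1]$ and a Borel map $v\mapsto\widetilde v$ from $\cV$ to $\cF$, depending only on $K$, such that for all $\mu\in\cA$, $v\in\cV$ and all $\nu,\nu'$ we have
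\begin{align}
S(\nu)^2&\le C\,\Gamma(\nu),\label{F-S2}\\
\big|D(\mu,\nu)-D(\mu,\nu')-(\nu-\nu')(\widetilde v)\big|&\le C\big(S(\nu)+S(\nu')\big).\label{F-affine}
\end{align}
\end{lem}
\begin{proof}
Applying \eqref{F-test} and Lemma \ref{L-smooth} to $\sigma h$, we get $\sigma S(\nu)\le\Gamma(\nu)+C\sigma^2$ for $0<\sigma\le1$. As $\Gamma(\nu)\le C$, optimizing in $\sigma$ gives \eqref{F-S2}. In the other direction, let $v'\in\cV$ be a potential for $(\mu,\nu)$. By concavity of $G_\mu$,
\begin{equation}\label{F-S1}
\Gamma(\nu)=\nu(v'-v)+G_\mu(v')-G_\mu(v)\le(\nu-\rho)(v'-v)\le2L\,S(\nu).
\end{equation}

Fix a finite ordered $1/4$-net of $\cV$ for the uniform norm. Given $v$, let $g$ be the first element of the net with $|g-v|\le1/4$, and put $\widetilde v:=\max\{-1,\min\{1,4g\}\}$. Where $|v|\ge1/2$, $\widetilde v$ is the sign of $v$. Elsewhere $|\widetilde v-v|\le3/2$. So $|\widetilde v-v|\le3(1-|v|)$ on $K$. Hence both functions $h=\pm(\widetilde v-v)/3$ satisfy $|v+h|\le1$, and
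$$|(\nu-\rho)(v-\widetilde v)|\le5L\,S(\nu).$$
The expression to be estimated in \eqref{F-affine} equals
$$\Gamma(\nu)-\Gamma(\nu')+(\nu-\rho)(v-\widetilde v)-(\nu'-\rho)(v-\widetilde v),$$
so the result follows from \eqref{F-S1}.
\end{proof}

Next we compare $S$ with sums of functions of one real variable. This is a one-sided version of the multiscale bounds for Lipschitz test functions which go back to Dudley \cite{Dud}. For $j\ge0$ and $z\in2^{-j}\mathbb Z^d$ we put
$$\phi_{j,z}(y):=\prod_{l=1}^d\big(1-2^j|y_l-z_l|\big)_+,\qquad U_{j,z}:=K\cap\{\phi_{j,z}>0\}.$$
For each $j$ these functions form a partition of unity. We only keep those $z$ with $U_{j,z}\neq\emptyset$, and there are at most $C2^{jd}$ of them. We define
\begin{align*}
\alpha^\pm_{j,z}&:=\min\Big\{2^{-j},\ \inf_{U_{j,z}}(1\mp v)\Big\},\\
S^j(\nu)&:=\sum_z\Big(\alpha^+_{j,z}\big[(\nu-\rho)(\phi_{j,z})\big]_++\alpha^-_{j,z}\big[(\rho-\nu)(\phi_{j,z})\big]_+\Big).
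\end{align*}

\begin{lem}\label{L-scales}
For all $j,j_0\ge0$ we have
$$S^j(\nu)\le C\,S(\nu)\qquad\text{and}\qquad S(\nu)\le C\sum_{j=0}^{j_0}S^j(\nu)+C2^{-j_0}.$$
\end{lem}
\begin{proof}
We have $S^j(\nu)=(\nu-\rho)(h)$ with $h=\sum_z\beta_z\phi_{j,z}$ and $\beta_z\in\{\alpha^+_{j,z},-\alpha^-_{j,z}\}$. This function is $C$-Lipschitz and satisfies $-(1+v)\le h\le1-v$ on $K$. This gives the first inequality.

For the second one, let $g$ be $1$-Lipschitz with $0\le g\le1-v$. Put $g_{j,z}:=\inf_{U_{j,z}}g$, $g_j:=\sum_zg_{j,z}\phi_{j,z}$ and $g_{-1}:=0$. Then $0\le g-g_j\le C2^{-j}$ on $K$. For $j\ge1$ we have $\phi_{j-1,z'}=\sum_z\phi_{j-1,z'}(z)\phi_{j,z}$ on $K$. Hence $g_j-g_{j-1}=\sum_zc_{j,z}\phi_{j,z}$, where
$$c_{0,z}=g_{0,z},\qquad c_{j,z}=\sum_{z'}\phi_{j-1,z'}(z)\,(g_{j,z}-g_{j-1,z'})\quad\text{for }j\ge1.$$
If $\phi_{j-1,z'}(z)>0$ then $U_{j,z}\subset U_{j-1,z'}$. Therefore
$$0\le c_{j,z}\le\min\{C2^{-j},g_{j,z}\}\le C\alpha^+_{j,z}.$$
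Summing over $j\le j_0$, we obtain $(\nu-\rho)(g)\le C\sum_{j\le j_0}S^j(\nu)+C2^{-j_0}$. The same bound holds for $(\rho-\nu)(g)$ when $0\le g\le1+v$. It remains to apply these two bounds to the positive and negative parts of a function $h$ in the definition of $S$.
\end{proof}

The next lemma holds uniformly in $\nu$. It is essential that its error is of order $1/m$ rather than $1/\sqrt m$.

\begin{lem}\label{L-subset}
Let $\mu_1,\dots,\mu_N\in\cA$, and let $v_i\in\cV$ be a potential for $(\mu_i,\nu')$, with the same $\nu'$ for all $i$. Put $S_i:=S_{\mu_i,v_i}$. Let $A$ be a uniformly random subset of $\{1,\dots,N\}$ with $m\ge2$ elements. Then there is a function $Z$ of $A$ such that $\E Z\le C/m$ and
$$\av{S_i(\nu)}_A\le C\log m\;\av{S_i(\nu)}+Z\qquad\text{for all }\nu.$$
\end{lem}
\begin{proof}
Call a finite subset $X$ of $[0,1]^N$ a \emph{chain} if it contains $0$ and is totally ordered for the coordinatewise order. We claim that for every chain and every $s\ge0$,
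\begin{equation}\label{F-chain}
\mathbb P\Big(\max_{x\in X}\big(\av x_A-6\av x\big)>\frac{3+s}m\Big)\le e^{-s}.
\end{equation}
For $l\ge0$ let $x^l$ be the largest element of $X$ with $m\av{x^l}\le2^l$. By \eqref{F-Hoeffding} and Markov's inequality,
$$\mathbb P\big(m\av{x^l}_A>3\cdot2^l+s\big)\le e^{-2^l-s}.$$
These probabilities have sum less than $e^{-s}$. Given $x\in X$, take the least $l$ with $m\av x\le2^l$. Then $x\le x^l$ and $2^l\le2m\av x+1$. This proves \eqref{F-chain}.

Put $\rho_i:=\rho_{\mu_i,v_i}$ and $\pi:=\nu'+M\cL^d|_K$. By Lemma \ref{L-potential}, $\rho_i\le\pi$ for every $i$. Fix $j$ and $z$, write $\phi=\phi_{j,z}$, and let $\alpha_i^\pm$ be the coefficients $\alpha^\pm_{j,z}$ of $v_i$. As $u$ runs through $\R$, the vectors
$$x^+_i(u):=2^j\alpha_i^+\,1_{\{\rho_i(\phi)<u\}},\qquad x^-_i(u):=2^j\alpha_i^-\,1_{\{\rho_i(\phi)>u\}}$$
form two chains, which do not depend on $\nu$. The term of index $z$ in $S_i^j(\nu)$ equals
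$$2^{-j}\int_0^{\nu(\phi)}x_i^+(u)\,du+2^{-j}\int_{\nu(\phi)}^{\nu(\phi)+\pi(\phi)}x_i^-(u)\,du.$$
Let $Y_j\ge0$ be the maximum of $\av x_A-6\av x$ over all the chains of level $j$. There are at most $C2^{jd}$ of them, so \eqref{F-chain} gives $\E Y_j\le C(j+1)/m$. Averaging over $i$ and summing over $z$, we get
$$\av{S_i^j(\nu)}_A\le6\av{S_i^j(\nu)}+2^{-j}Y_j\,(|\nu|+|\pi|).$$
Here $|\nu|+|\pi|\le5m_0$. Now Lemma \ref{L-scales} with $j_0=\lceil\log_2m\rceil$ gives the result with $Z=C\sum_{j\le j_0}2^{-j}Y_j+C/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
Put $m:=\lceil\sqrt n/\log n\rceil$ and $N:=n+m$. Then $2\le m\le n$ and $m\le2\sqrt n/\log n$. Let $\mu_1,\dots,\mu_N$ be independent samples of $P$. Let $\nu'$ be a barycenter and $(v_i)$ a dual family of their empirical law, both chosen as Borel functions of the sample. Let $A$ be a uniformly random subset of $\{1,\dots,N\}$ with $m$ elements, independent of the sample, and let $I$ be its complement. Let $\widehat\nu$ be the given selection $\widehat\nu_n$ applied to $(\mu_i)_{i\in I}$, listed in increasing order of $i$. We put
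$$\eta:=\widehat\nu-\nu',\qquad\Delta_i:=D(\mu_i,\widehat\nu)-D(\mu_i,\nu'),\qquad\cE:=\E\av\Delta_A.$$
Given $A$, the measures $(\mu_i)_{i\in A}$ are independent of $\widehat\nu$, so $\E\av{D(\mu_i,\widehat\nu)}_A=\E J_P(\widehat\nu_n)$. Averaging over $A$ first and using the minimality of $\nu'$, we also get $\E\av{D(\mu_i,\nu')}_A\le\min J_P$. Thus it suffices to bound $\cE$.

Write $\Gamma_i,S_i$ for the functionals of the pair $(\mu_i,v_i)$. By \eqref{F-gap} and \eqref{F-S2}, they vanish at $\nu'$. The minimality of $\widehat\nu$ gives $\av\Delta_I\le0$, so that \eqref{F-gap} yields
\begin{equation}\label{F-basic}
0\le\av{\Gamma_i(\widehat\nu)}=\av\Delta\le\frac mN\av\Delta_A\le\frac{Cm}N.
\end{equation}
As $m/N\le1/2$, we get
\begin{equation}\label{F-center}
\cE\le2\,\E\big(\av\Delta_A-\av\Delta\big).
\end{equation}

Let $\overline\nu\in BC(P)$, and let $(v^*_\mu)$ be a dual family of $P$. Put $v_i^*:=v^*_{\mu_i}$, and write $\Gamma_i^*$ for the gap of the pair $(\mu_i,v_i^*)$. Let $f_i,f_i^*\in\cF$ be the functions that Lemma \ref{L-finite} assigns to $v_i,v_i^*$. Note that $f_i$ depends on the whole sample but not on $A$, while $f_i^*$ depends on $\mu_i$ alone. We decompose
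$$\Delta_i=p_i+q_i+r_i,\qquad p_i:=\eta(f_i^*),\quad q_i:=\eta(f_i-f_i^*),\quad r_i:=\Delta_i-\eta(f_i),$$
and estimate the three contributions to \eqref{F-center}.

\smallskip
\emph{The term $p$.} Averaging over $A$ shows that $\E\,\nu'(\av{f^*}_A-\av{f^*})=0$. Moreover, $\av{f^*}_A-\av{f^*}=\frac nN(\av{f^*}_A-\av{f^*}_I)$. Given $A$, the function $\av{f^*}_A$ is independent of $\widehat\nu$. Hence, by \eqref{F-sup},
\begin{equation}\label{F-p}
\E\big(\av p_A-\av p\big)=\frac nN\,\E\,\widehat\nu\big(\E f_1^*-\av{f^*}_I\big)\le\frac C{\sqrt n}.
\end{equation}

\emph{The term $q$.} Applying Lemma \ref{L-finite} to both $v_i$ and $v_i^*$, we get
$$q_i^2\le C\big(\Gamma_i(\widehat\nu)+\Gamma_i^*(\widehat\nu)+\Gamma_i^*(\nu')\big).$$
Almost surely $\Gamma_i^*(\overline\nu)=0$ for all $i$. So for $\nu\in\{\widehat\nu,\nu'\}$ the minimality of $\nu'$ gives
$$\av{\Gamma_i^*(\nu)}=\av{D(\mu_i,\nu)-D(\mu_i,\overline\nu)}-(\nu-\overline\nu)(\av{v^*})\le\av\Delta+C\|\av{v^*}\|_\infty.$$
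Since $\E v_i^*=0$, it follows from \eqref{F-basic} and \eqref{F-sup} that $\E\av{q^2}\le C/\sqrt n$.

Partition the indices according to the value of $(f_i,f_i^*)$. There are at most $(\#\cF)^2$ nonempty classes, they do not depend on $A$, and $q$ is constant on each of them. Let $w_l$ and $\widehat w_l$ be the proportions of the $l$-th class in $\{1,\dots,N\}$ and in $A$. By the Cauchy--Schwarz inequality,
$$\av q_A-\av q\le\Big(\sum_l\frac{(\widehat w_l-w_l)^2}{w_l}\Big)^{1/2}\av{q^2}^{1/2}.$$
Given the sample, the sum has expectation at most $(\#\cF)^2/m$ by \eqref{F-Hoeffding}. Therefore
\begin{equation}\label{F-q}
\E\big(\av q_A-\av q\big)\le Cm^{-1/2}n^{-1/4}.
\end{equation}

\emph{The term $r$.} By \eqref{F-affine} we have $|r_i|\le CS_i(\widehat\nu)$. By \eqref{F-S2} and \eqref{F-basic},
$$\E\av{S_i(\widehat\nu)}\le C\big(\E\av{\Gamma_i(\widehat\nu)}\big)^{1/2}\le C\sqrt{m\cE/n}.$$
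We apply Lemma \ref{L-subset} conditionally on the sample. It holds for all $\nu$ simultaneously, so we may take $\nu=\widehat\nu$. This yields
\begin{equation}\label{F-r}
\E\big(\av r_A-\av r\big)\le C\log n\,\sqrt{m\cE/n}+\frac Cm.
\end{equation}

Put $\varepsilon_n:=\log n/\sqrt n$. With our choice of $m$, inequalities \eqref{F-center}--\eqref{F-r} give $\cE\le C(\sqrt{\varepsilon_n\cE}+\varepsilon_n)$. Hence $\cE\le C\varepsilon_n$, which is the upper bound.

\smallskip
For the lower bound we use Le Cam's two-point method. Let $\mu_0:=M\cL^d|_K$, $s:=1/(8\sqrt n)$ and
$$P_\pm:=\Big(\frac12\pm s\Big)\delta_{\mu_0}+\Big(\frac12\mp s\Big)\delta_0,$$
where $0$ is the zero measure. We have $J_{P_+}(\mu_0)=J_{P_-}(0)=(\frac12-s)m_0$. Since $D(0,\nu)=|\nu|$ and $D(\mu_0,\nu)\ge\big||\nu|-m_0\big|$, we get
$$J_{P_+}(\nu)-\min J_{P_+}\ge2s\big||\nu|-m_0\big|,\qquad J_{P_-}(\nu)-\min J_{P_-}\ge2s|\nu|.$$
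So for every $\nu$ the two excess costs have sum at least $2sm_0$. The relative entropy of $P_+^{\otimes n}$ with respect to $P_-^{\otimes n}$ is at most $16ns^2=1/4$. By Pinsker's inequality, $P_+^{\otimes n}\wedge P_-^{\otimes n}$ has mass at least $1/2$. Hence for one of the two populations the expected excess cost of $\nu_n$ is at least $sm_0/2$.
\end{proof}

\section{Uniqueness and stability of barycenters}
In this section, given a dual family $(v_\mu)$ of $P$, we write $T_\mu,\rho_\mu,\Gamma_\mu,R_\mu$ for the objects attached to the pair $(\mu,v_\mu)$.

\begin{proof}[Proof of Theorem \ref{T-median}]
(1) By \eqref{F-gap}, $\nu\in BC(P)$ if and only if $v_\mu$ is a potential for $(\mu,\nu)$ for $P$-a.e.\ $\mu$. With Lemma \ref{L-potential}, this gives the assertion on $T_\mu$. Since $\int v_\mu dP=0$, for every $\nu$ we have
$$\int|\nu-\rho_\mu|\,dP\ge\int(\nu-\rho_\mu)(v_\mu)\,dP=-\int\rho_\mu(v_\mu)\,dP.$$
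The right side does not depend on $\nu$. By Lemma \ref{L-potential}, equality holds exactly on the nonempty set $BC(P)$.

(2) If $\nu_1$ and $\nu_2$ satisfy \eqref{F-slack}, so does every $\nu$ with $\nu_1\wedge\nu_2\le\nu\le\nu_1\vee\nu_2$. Hence all these measures are barycenters when $\nu_1$ and $\nu_2$ are. Let $\nu_+$ and $\nu_-$ be elements of the compact set $BC(P)$ with largest and smallest mass. For $\nu\in BC(P)$ the measure $\nu\vee\nu_+$ is a barycenter, so it equals $\nu_+$. Similarly $\nu\wedge\nu_-=\nu_-$. This proves (2).

(3) Fix $y\in\supp(\nu_+-\nu_-)$. For $\mu\in\supp(P)$ let $O(\mu)$ be the set of those $v\in\cV$ which are potentials for both $(\mu,\nu_+)$ and $(\mu,\nu_-)$. It is convex, and the graph of $O$ is compact. As $v_\mu\in O(\mu)$ for a.e.\ $\mu$, the set $O(\mu)$ is nonempty for every $\mu\in\supp(P)$.

Every $v\in O(\mu)$ satisfies $|v(y)|=1$, since otherwise \eqref{F-slack} would give $\nu_+=\rho_{\mu,v}=\nu_-$ near $y$. By convexity, all $v\in O(\mu)$ take the same value $s(\mu)\in\{-1,1\}$ at $y$. The function $s$ has closed graph, so it is continuous on $\supp(P)$. Finally, $\int s\,dP=\int v_\mu(y)\,dP=0$. Thus $\{s=1\}$ and $\{s=-1\}$ are the required sets.
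\end{proof}

\begin{remark}
Theorem \ref{T-main} gives a rate for the measures $\rho_\mu$ even when the barycenter is not unique. Let $P$ be a population on $\cA$, let $v'$ be a potential for $(\mu,\widehat\nu_n)$, and put $\widehat\rho_\mu:=\rho_{\mu,v'}$. By Lemma \ref{L-potential} and concavity, for every $h\in C(K)$,
\begin{align*}
\Gamma_\mu(\widehat\nu_n)&\ge\widehat\rho_\mu(v'-v_\mu)+G_\mu(v')-G_\mu(v_\mu)\\
&\ge\widehat\rho_\mu(h)+G_\mu(v_\mu+h)-G_\mu(v_\mu)=(\widehat\rho_\mu-\rho_\mu)(h)-R_\mu(h).
\end{align*}
So $\|\widehat\rho_\mu-\rho_\mu\|^2\le C\Gamma_\mu(\widehat\nu_n)$ by Lemma \ref{L-smooth}. Hence $\E\int\|\widehat\rho_\mu-\rho_\mu\|^2dP\le C\log n/\sqrt n$.
\end{remark}

Theorem \ref{T-mass} and both corollaries will follow from the next proposition.

\begin{proposition}\label{P-shift}
Let $P$ be a population on $\cA$ with a dual family $(v_\mu)$. Let $\overline\nu\in BC(P)$ and $0<t\le1/2$. Let $(\theta^+_\mu)$ and $(\theta^-_\mu)$ be Borel families of $2L$-Lipschitz functions such that $|v_\mu+\theta_\mu^\pm|\le1$ and $\int\theta_\mu^\pm dP=\pm t$ on $K$. Then the estimates of Theorem \ref{T-mass} hold with $\omega(t)$ replaced by
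$$w:=\frac1t\int(e_\mu^++e_\mu^-)\,dP,\qquad\text{where }e_\mu^\pm:=(\rho_\mu-\overline\nu)(\theta_\mu^\pm).$$
\end{proposition}
\begin{proof}
We have $\theta_\mu^\pm\ge0$ on $\{v_\mu=-1\}$ and $\theta^\pm_\mu\le0$ on $\{v_\mu=1\}$. By \eqref{F-slack}, the measure $\theta_\mu^\pm\cdot(\rho_\mu-\overline\nu)$ is nonnegative for a.e.\ $\mu$. For continuous $g:K\to[0,1]$ we have $|v_\mu+g\theta_\mu^\pm|\le1$, so \eqref{F-test} gives
\begin{equation}\label{F-key}
(\nu-\overline\nu)(g\theta_\mu^\pm)\le\Gamma_\mu(\nu)+R_\mu(g\theta_\mu^\pm)+\|g\|_\infty\,e_\mu^\pm.
\end{equation}
Let $\varphi$ range over the $1$-Lipschitz functions from $K$ to $[1,2]$. Writing a test function of the flat norm as $2\varphi-3$, we see that $\|\eta\|\le5\sup_\varphi|\eta(\varphi)|$ for every signed measure $\eta$.

Take $g=\sigma\varphi/2$ with $0<\sigma\le1$ in \eqref{F-key} and integrate with respect to $P$. By \eqref{F-gap} and Lemma \ref{L-smooth},
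$$\frac{\sigma t}2\,|(\nu-\overline\nu)(\varphi)|\le\varepsilon+C\sigma^2+\sigma tw.$$
Optimizing in $\sigma$ gives the first estimate.

For the second one, we replace the subscript $\mu_i$ by $i$, and $\av{\cdot}$ now denotes the average over the $n$ samples. Put
$$\eta:=\widehat\nu_n-\overline\nu,\qquad\xi:=\av v,\qquad\zeta^\pm:=\av{\theta^\pm}\mp t,\qquad\sigma:=\|\xi\|_\infty+n^{-1/2}.$$
By \eqref{F-sup}, $\E\sigma$ and $\E\|\zeta^\pm\|_\infty$ are at most $C/\sqrt n$. As $\|\eta\|\le C$, the event $\{3\sigma>t\}$ contributes at most $C/(t\sqrt n)$ to $\E\|\eta\|$. On its complement, $g:=(\sigma\varphi\mp\xi)/t$ takes values in $[0,3\sigma/t]\subset[0,1]$, and
$$g\av{\theta^\pm}=\pm\sigma\varphi-\xi+g\zeta^\pm.$$
The minimality of $\widehat\nu_n$ gives $\av{\Gamma_i(\widehat\nu_n)}\le-\eta(\xi)$. So the terms $\eta(\xi)$ cancel when we average \eqref{F-key} over the sample, and we get
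$$\pm\sigma\eta(\varphi)\le\av{R_i(g\theta_i^\pm)}+\frac{C\sigma}t\big(\av{e^\pm}+\|\zeta^\pm\|_\infty\big).$$
By convexity and Lemma \ref{L-smooth}, $R_i(g\theta_i^\pm)\le C\sigma^2/t^2+Q_i^\pm$, where $Q_i^\pm:=R_i(\mp2\xi\theta_i^\pm/t)$ does not depend on $\varphi$. Dividing by $\sigma\ge n^{-1/2}$, we obtain
$$\|\eta\|\le\frac{C\sigma}{t^2}+C\sum_\pm\Big(\sqrt n\,\av{Q^\pm}+\frac{\av{e^\pm}+\|\zeta^\pm\|_\infty}t\Big).$$

It remains to show that $\E Q_i^\pm\le C/(nt^2)$. We use the usual argument for sums in uniformly smooth spaces \cite{Pis}. Let $h$ be fixed and let $f$ be a bounded random Lipschitz function with mean zero. By Lemma \ref{L-smooth} and Jensen's inequality,
$$\E R_\mu(h+f)\le2R_\mu(h)-\E R_\mu(h-f)+C\E\|f\|_{Lip}^2\le R_\mu(h)+C\E\|f\|_{Lip}^2.$$
The function $\mp2\xi\theta_i^\pm/t$ is the sum over $j$ of the functions $\mp2v_j\theta_i^\pm/(nt)$, which are $C/(nt)$-Lipschitz. Given $\mu_i$, those with $j\ne i$ are independent and have mean zero. We start from the term $j=i$, for which $R_i\le C/(nt)^2$, and add the others one at a time. This gives the required bound.
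\end{proof}

\begin{proof}[Proof of Theorem \ref{T-mass}]
Let $(v_\mu^\pm)$ be dual families of levels $\pm t$, and put $\theta_\mu^\pm:=v_\mu^\pm-v_\mu$. By concavity, $\rho_\mu(\theta_\mu^\pm)\le G_\mu(v_\mu)-G_\mu(v_\mu^\pm)$. Hence
$$\int e_\mu^\pm dP\le\min J_P-\big(J_P(\nu^{\pm t})\mp t|\nu^{\pm t}|\big)\mp t|\overline\nu|\le\pm t\big(|\nu^{\pm t}|-|\overline\nu|\big).$$
Adding the two inequalities gives $w\le\omega(t)$, and Proposition \ref{P-shift} applies.
\end{proof}

\begin{lem}\label{L-margin}
Let $P$ be a population on $\cA$ and $0<t\le1/2$. If some dual family satisfies $\int(1-|v_\mu|)\,dP\ge t$ on $K$, then the estimates of Theorem \ref{T-mass} hold without the term $\omega(t)$.
\end{lem}
\begin{proof}
Apply Lemma \ref{L-lower} with $s_\mu=1-|v_\mu|$ and $\tau=t$, and put $\theta_\mu^\pm:=\pm(s_\mu-r)_+$. By \eqref{F-slack}, $\rho_\mu=\overline\nu$ on $\{s_\mu>0\}$ for a.e.\ $\mu$. So $w=0$ in Proposition \ref{P-shift}.
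\end{proof}

\begin{proof}[Proof of Corollary \ref{C-finite}]
Suppose that $\sum_is_i\lambda_i=0$ for some signs $s_i$. Following the idea of \cite[Example 4.4]{CT}, take $\mu_i=M\cL^d|_K$ if $s_i=1$ and $\mu_i=0$ otherwise. Then the barycenter functional is at least $m_0/2$, with equality at both $0$ and $M\cL^d|_K$.

Suppose now that $\kappa>0$, and let $P=\sum_i\lambda_i\delta_{\mu_i}$. The barycenter is unique by Theorem \ref{T-median}. Given $y\in K$, choose signs $s_i$ with $s_iv_{\mu_i}(y)\ge0$. Then
$$\kappa\le\Big|\sum_i\lambda_i\big(s_i-v_{\mu_i}(y)\big)\Big|\le\sum_i\lambda_i\big(1-|v_{\mu_i}(y)|\big).$$
So Lemma \ref{L-margin} applies with $t=\kappa/2$. The barycenter functionals of the two families differ by at most $L\delta$ everywhere. Hence $J_P(\nu')-\min J_P\le2L\delta$, and the estimate follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-connected}]
The barycenter is unique by Theorem \ref{T-median}. By Lemma \ref{L-margin}, it suffices to find a dual family for which the continuous function $\int(1-|v_\mu|)dP$ has no zero. Take any dual family, and suppose that this function vanishes at $y\in K$. Then $v_\mu(y)$ takes each of the values $\pm1$ with probability $1/2$.

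Let $E_\pm\subset\cA\times\cV$ be the support of the law of $(\mu,v_\mu)$ conditioned on $v_\mu(y)=\pm1$. The projections of $E_+$ and $E_-$ to $\cA$ are nonempty closed sets with union $\supp(P)$, so they have a common point $\mu_0$. Choose $(\mu_0,v_\pm)\in E_\pm$. By continuity, $v_\pm$ are potentials for $(\mu_0,\overline\nu)$ and $v_\pm(y)=\pm1$. By Lemma \ref{L-potential} they define the same map $T$ a.e.\ on $\Omega$. So $v_-^c-v_+^c$ has zero gradient a.e.\ on $\Omega$, and it is constant on $K$.

For a.e.\ $x\in\Omega$ this constant equals $v_+(T(x))-v_-(T(x))$. Moreover,
$$|x-T(x)|^2-1\le v_+^c(x)\le|x-y|^2-1,$$
so $T(x)\to y$ as $x\to y$. Therefore the constant is $2$. This forces $v_\pm^c=\mp1$ on $K$, and hence $v_\pm=\pm1$ on $K$. Now \eqref{F-slack} gives $\overline\nu=\mu_0\in\supp(P)$. So we are in the case where all elements of $\supp(P)$ have the same mass.

As $(\mu_0,\pm1)\in E_\pm$, the sets $H_\pm:=\{\mu:\pm v_\mu>1/2\text{ on }K\}$ have probabilities $p_\pm\in(0,1/2]$. Replace $v_\mu$ by $v_\mu-p_-$ on $H_+$ and by $v_\mu+p_+$ on $H_-$. The new family lies in $\cV$ and has mean zero. Since $G_\mu(v+s)=G_\mu(v)-s|\mu|$ for constants $s$, it is again a dual family. It satisfies $\int(1-|v_\mu|)dP\ge p_+p_-$ on $K$.
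\end{proof}

We finish by showing that the exponent in Corollary \ref{C-finite} cannot be improved.

\begin{example}\label{E-sharp}
Let $K=[-1,2]$, $M=1$ and $\lambda_1=\lambda_2=\lambda_3=1/3$. For small $h>0$ and $0<r\le\sqrt2$, let $J_r$ be the barycenter functional of
$$\mu_1=\cL^1|_{[-h,0]},\qquad\mu_2=\cL^1|_{[r,r+h]},\qquad\mu_3=0.$$
Put $v_3:=1$ and $v_i:=\min\{1,\operatorname{dist}(\cdot,\supp(\mu_i))^2-1\}$ for $i=1,2$. Then $v_i^c=1$ on $\supp(\mu_i)$ and $v_1+v_2+v_3\ge r^2/2-1$. So \eqref{F-dual} gives
$$3J_r(\nu)\ge2h-(1-r^2/2)\,|\nu|.$$
As $3J_r(0)=2h$, the barycenter for $r=\sqrt2$ is $0$.

Now let $r=\sqrt2-3h$, so that $1-r^2/2\le5h$. Testing with the translate of $\mu_1$ by $(r+h)/2$, we get
$$3\min J_r\le h+h(r+h)^2/2\le2h-2h^2.$$
Hence the barycenter has mass at least $2h/5$. Thus the data have moved by $\delta\le h^2$, while the barycenter has moved by at least $2h/5$ in the flat norm.
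\end{example}

\end{document}
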